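\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathord{\rm E}}
\def\Pr{\mathord{\rm P}}
\newcommand{\entry}[1]{\par\smallskip\hangindent=3pc\hangafter=1\noindent#1\par}

\title{Pascal pro Bell:\\ Gill's Inequality without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent
Gill proved an exponential bound on the chance that a local realistic model with
memory ever achieves a large violation of Bell's inequality, measured in
coincidence counts, during $n$ trials. Outcomes are binary, and each trial uses
one of four pairs of settings, chosen uniformly and independently of the past
and of the outcomes held ready for that trial. His proof rests on a Bernstein
inequality for martingales. Under the same assumptions we give a short
self-contained proof, by conditioning on the first trial and applying Pascal's
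rule. It yields the exact worst-case probability of reaching a violation
$x\ge0$. This is a sum of binomial coefficients divided by $4^n$, and is at most
$\exp(-x^2/n)$, which implies Gill's bound for all $n$ and $x$.

\smallskip\noindent
{\sl AMS subject classifications:} 60E15, 60C05, 81P15.\par}

\section{Introduction}

How lucky can a network of classical computers be, when it tries to imitate a
pair of entangled photons? According to Bell (1964) it must fail on average. But
an experiment has only finitely many trials, and the computers may remember all
that has happened and change their tactics as they go. Gill (2003a), preparing a
bet with L.~Accardi, showed that fresh random settings at every trial leave them
almost no hope. The purpose of this note is to show that his theorem can be read
off from Pascal's triangle.

In each trial, two stations each receive a setting, $1$ or $2$, and each answer
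$0$ or $1$. Let $N_{ij}$ count the trials with settings $(i,j)$ and equal
answers. The \emph{score} $S_m$ is the value of $N_{12}-N_{11}-N_{21}-N_{22}$
after $m$ trials, and $M_n=\max_{0\le m\le n}S_m$. Suppose that each station
holds an answer ready for both of its settings, and that the pair of settings is
then drawn uniformly, independently of these answers and of all earlier trials.
Gill's theorem says that, for $n\ge1$ and $k\ge0$,
\begin{equation}\label{gill}
\Pr\Bigl\{M_n\ge\frac{\sqrt3}{2}\,k\sqrt n\Bigr\}~\le~
\exp\Biggl(-\frac{k^2/2}{1+k/\sqrt{3n}}\Biggr).
\end{equation}
Under the same assumptions we shall prove that, for integers $n,a\ge0$,
\begin{equation}\label{exact}
\Pr\{M_n\ge a\}~\le~b_n(a),\qquad\mbox{where}\quad
b_n(a)=4^{-n}\sum_{j=0}^{n-a}\binom{2n+1}{j},
\end{equation}
and that, for $n\ge1$,
\begin{equation}\label{gauss}
b_n(a)~\le~e^{-a^2/n}.
\end{equation}
Taking $a=\lceil\frac{\sqrt3}{2}k\sqrt n\,\rceil$ bounds the left side of
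(\ref{gill}) by $\exp(-\frac34k^2)$. The right side of (\ref{gill}) is at least
$\exp(-\frac12k^2)$, so Gill's theorem follows.

Section 2 reviews earlier work, including the source of our method, and Section
3 fixes the model. The whole proof is in Sections 4 and 5, and it relies on none
of the results cited. In Section 6 we see that (\ref{exact}) is attained, and
return to the bet. Section 7 compares the argument with the martingale route.

\section{Martingales contra memory}

Gill (2003a) splits the score into a martingale and a nonincreasing predictable
process, and bounds the increments and conditional variances of the martingale.
He then invokes the maximal Bernstein inequality of van de Geer (1995); see also
Freedman (1975). Later, Gill (2003b) shortened the argument by invoking Hoeffding
(1963) instead. That bounds $\Pr\{M_n\ge x\}$ by $\exp(-x^2/(2n))$, whereas
(\ref{gill}) reads $\exp(-x^2/(\frac32n+x))$. So the shorter argument does not
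recover (\ref{gill}) when $0<x<n/2$, the range relevant to the bet. Zhang, Glancy
and Knill (2011) developed the supermartingale approach into asymptotically
optimal tests.

Another line of work counts the trials won in the so-called CHSH game. For fixed
$n$ this count is stochastically at most binomial$(n,\frac34)$; see Barrett et
al.\ (2002), the inductive proof of Bierhorst (2014), and Elkouss and Wehner
(2016). It is a different statistic, exceeding $S_n$ by the random number of
trials with settings other than $(1,2)$. For scores with more than two possible
steps, Bierhorst (2015) computes exact worst-case probabilities numerically, by
backward recursion.

The closest relative of our proof lies outside physics. Bentkus (2001) showed by
induction that, among martingales with steps bounded by $1$ in absolute value,
simple random walk is the most likely to reach a given integer level.
Dzindzalieta (2013) treats real levels and supermartingales. Their extremal walk
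has variance $1$ per step, too much to give (\ref{gill}), but the method used
below is theirs: guess the extremal probability, and verify the guess by
conditioning on the first step. What we add is the right guess for Gill's score,
for which the verification takes three lines.

\section{The experiment}

We use Gill's model unchanged. Just before the settings of trial $m$ arrive, the
state of the computers, random seeds included, determines a \emph{table}
\[
T_m=(X_{m1},X_{m2},Y_{m1},Y_{m2})\in\{0,1\}^4 .
\]
If the settings are $U_m=(i,j)$, the left station answers $X_{mi}$ and the right
station answers $Y_{mj}$. When the answers agree, the trial scores $\Delta_m=+1$
if $U_m=(1,2)$, and $\Delta_m=-1$ otherwise. When they disagree, $\Delta_m=0$.
Thus $S_0=0$ and $S_m=\Delta_1+\dots+\Delta_m$.

Call a random sequence $T_1,U_1,\dots,T_n,U_n$ a \emph{run of length $n$} if it
obeys the following rule, which is our only assumption.
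\begin{quote}
For each $m$, given any values of $T_1,U_1,\dots,T_{m-1},U_{m-1},T_m$ having
positive probability, the four values of $U_m$ are equally likely.
\end{quote}
The tables may depend on the past in any way. Since the rule already conditions
on the whole past, it survives conditioning on $(T_1,U_1)$: \emph{given the first
trial, the remaining trials form a run of length $n-1$.}

\section{Bell's inequality}

We need to look at the first trial only, so we drop its index. If $X_1\ne Y_1$,
$Y_1\ne X_2$ and $X_2\ne Y_2$, then a bit has been flipped three times, and
$X_1\ne Y_2$. Hence agreement at $(1,2)$ forces agreement at some other pair of
settings. This is the usual argument for the inequality of Clauser, Horne,
Shimony and Holt (1969).

Whatever the table, then, at most one of the four equally likely pairs of
settings scores $+1$, and if one does, another scores $-1$. Writing
$p=\Pr\{\Delta_1=1\}$ and $q=\Pr\{\Delta_1=-1\}$, we have
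\begin{equation}\label{bell}
p\le q\qquad\mbox{and}\qquad p\le\tfrac14 .
\end{equation}

\section{Pascal's triangle}

The left half of row $2n+1$ of Pascal's triangle is increasing and has sum $4^n$.
So $b_n(0)=1$, and as $a$ runs through $0,1,2,\dots$, the sum in (\ref{exact})
loses smaller and smaller terms until, for $a>n$, it is empty. Thus $b_n$ is
\emph{nonincreasing and convex}. Pascal's rule, applied twice, gives
$\binom{2n+1}{j}=\binom{2n-1}{j}+2\binom{2n-1}{j-1}+\binom{2n-1}{j-2}$, where
coefficients with a negative lower index are zero. Summing over $j\le n-a$,
\begin{equation}\label{pascal}
b_n(a)=\tfrac14b_{n-1}(a-1)+\tfrac12b_{n-1}(a)+\tfrac14b_{n-1}(a+1),
\qquad n,a\ge1 .
\end{equation}

Now we prove (\ref{exact}), for all runs and all $a$, by induction on $n$. If
$a=0$ both sides are $1$, and if $n=0<a$ both are $0$. Let $n,a\ge1$ and write
$b=b_{n-1}$. The score reaches $a$ exactly when the score of the remaining
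trials, started afresh from zero, reaches $a-\Delta_1\ge0$. Condition on the
first trial and apply the induction hypothesis to the rest:
\begin{align*}
\Pr\{M_n\ge a\}
&~\le~b(a)+p\,[\,b(a-1)-b(a)\,]-q\,[\,b(a)-b(a+1)\,]\\
&~\le~b(a)+p\,[\,b(a-1)-2b(a)+b(a+1)\,]\\
&~\le~b(a)+\tfrac14\,[\,b(a-1)-2b(a)+b(a+1)\,]~=~b_n(a).
\end{align*}
The first bound is $\E\,b(a-\Delta_1)$ written out. The second uses $p\le q$ and
monotonicity, the third uses $p\le\frac14$ and convexity, and the equality is
(\ref{pascal}). This proves (\ref{exact}).

For (\ref{gauss}) we may suppose $1\le a\le n$, the other cases being trivial.
Compare neighbours in the triangle: for $0\le j\le n-a$,
\[
\binom{2n+1}{j}\bigg/\binom{2n+1}{j+1}
~=~\frac{j+1}{2n+1-j}~\le~\frac{n+1-a}{n+1+a}~\le~e^{-2a/(n+1)},
\]
because $\log\frac{1+t}{1-t}=2(t+t^3/3+\cdots)\ge2t$ at $t=a/(n+1)$. Multiplying
up and summing over $j$ gives $b_n(a)\le e^{-2a/(n+1)}\,b_n(a-1)$. Starting from
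$b_n(0)=1$ we obtain
\[
b_n(a)~\le~e^{-a(a+1)/(n+1)}~\le~e^{-a^2/n},
\]
the last step because $a\le n$. This proves (\ref{gauss}), and with it Gill's
theorem.\quad$\square$

\section{The best strategy, and the bet}

Suppose the computers use the table $(0,1,1,0)$ at every trial. The answers then
agree at $(1,2)$ and $(2,1)$ only, so $p=q=\frac14$, and every inequality in the
induction is an equality. Hence (\ref{exact}) is attained for all $n$ and $a$.
This also explains how to guess $b_n$: the score is now a random walk whose steps
are distributed as the number of heads in two fair tosses, minus one, and $b_n$
is the classical tail of its maximum (compare Feller, 1968, Chapter III).

The bound cannot be lowered even if only the final score counts. Computers which
confer between trials can switch, on reaching $a$, to the table $(0,0,1,1)$. Their
answers then never agree again, so $\Pr\{S_n\ge a\}=b_n(a)$. Such locking in of
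gains is discussed by both Dzindzalieta (2013) and Bierhorst (2015).

In Gill's bet against the greatest quantum violation, the challenger must reach
the critical value $n/20$. By (\ref{exact}) and (\ref{gauss}), computers obeying
the rule of Section 3 succeed with probability at most $e^{-n/400}$. The opposite
error is a routine matter. Suppose the challenger really can produce independent
trials with the quantum probabilities of agreement, $(2+\sqrt2)/4$ at $(1,2)$ and
$(2-\sqrt2)/4$ elsewhere. Then
\[
\E\,e^{-\Delta_m/6}
=1+\frac{2+\sqrt2}{16}\,(e^{-1/6}-1)+\frac{3(2-\sqrt2)}{16}\,(e^{1/6}-1)
<0.988,
\]
and Markov's inequality gives
$\Pr\{S_n\le n/20\}\le e^{n/120}\,(0.988)^n\le e^{-n/400}$. At Gill's sample size
of $25\,000$, both error probabilities are therefore below $10^{-27}$. For his
target of one in a million, $5600$ trials suffice.

\section{Where did the martingale go?}

Both facts in (\ref{bell}) are already in Gill's paper. He uses the first to
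control the drift and the second to control the variance, and then applies van de
Geer's theorem to the score minus its drift. We bypass that intermediate
inequality for the centred score, and do not reprove it. Centring is in fact what
costs him the constant. The largest variance, $\frac34$, comes from tables such
as $(0,0,0,0)$, which lose half a point per trial on average. When the two facts
are used together, such tables drop out, and the extremal walk has variance
$\frac12$ per step.

One could also insert (\ref{bell}) into the textbook exponential method. One
would bound the conditional moment generating function by $\cosh^2(t/2)$, and
that by $e^{t^2/4}$, form an exponential supermartingale, prove or quote the
maximal inequality of Ville (1939), and optimise over $t$. This gives
$e^{-a^2/n}$, though not the exact bound. The proof in Section 5 needs no
auxiliary process, no stopping time and no free parameter. In place of a maximal
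inequality it has the boundary value $b_n(0)=1$, which says only that a row of
Pascal's triangle is symmetric.

\bigskip
\begin{center}REFERENCES\end{center}
\raggedright

\entry{Barrett, J., Collins, D., Hardy, L., Kent, A. and Popescu, S. (2002).
Quantum nonlocality, Bell inequalities and the memory loophole.
{\it Phys.\ Rev.\ A \bf 66}, 042111. {\tt arXiv:quant-ph/0205016}}

\entry{Bell, J.S. (1964). On the Einstein Podolsky Rosen paradox.
{\it Physics \bf 1}, 195--200.}

\entry{Bentkus, V. (2001). An inequality for large deviation probabilities of
sums of bounded i.i.d.\ random variables.
{\it Lithuanian Math.\ J. \bf 41}, 112--119.}

\entry{Bierhorst, P. (2014). A rigorous analysis of the
Clauser--Horne--Shimony--Holt inequality experiment when trials need not be
independent. {\it Found.\ Phys.\ \bf 44}, 736--761. {\tt arXiv:1311.3605}}

\entry{Bierhorst, P. (2015). A robust mathematical model for a loophole-free
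Clauser--Horne experiment. {\it J. Phys.\ A \bf 48}, 195302.
{\tt arXiv:1312.2999}}

\entry{Clauser, J.F., Horne, M.A., Shimony, A. and Holt, R.A. (1969).
Proposed experiment to test local hidden-variable theories.
{\it Phys.\ Rev.\ Letters \bf 23}, 880--884.}

\entry{Dzindzalieta, D. (2013). Random walks maximizing the probability to visit
an interval. {\tt arXiv:1305.6735}}

\entry{Elkouss, D. and Wehner, S. (2016). (Nearly) optimal $P$ values for all
Bell inequalities. {\it npj Quantum Information \bf 2}, 16026.
{\tt arXiv:1510.07233}}

\entry{Feller, W. (1968). {\it An Introduction to Probability Theory and Its
Applications}, Vol.~I, third edition. Wiley, New York.}

\entry{Freedman, D.A. (1975). On tail probabilities for martingales.
{\it Ann.\ Probab.\ \bf 3}, 100--118.}

\entry{van de Geer, S.A. (1995). Exponential inequalities for martingales, with
application to maximum likelihood estimation for counting processes.
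{\it Ann.\ Statist.\ \bf 23}, 1779--1801.}

\entry{Gill, R.D. (2003a). Accardi contra Bell (cum mundi): the impossible
coupling. In: {\it Mathematical Statistics and Applications: Festschrift for
Constance van Eeden}, IMS Lecture Notes--Monograph Series {\bf 42}, 133--154.
{\tt arXiv:quant-ph/0110137}}

\entry{Gill, R.D. (2003b). Time, finite statistics, and Bell's fifth position.
{\tt arXiv:quant-ph/0301059}}

\entry{Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer.\ Statist.\ Assoc.\ \bf 58}, 13--30.}

\entry{Ville, J. (1939). {\it \'Etude critique de la notion de collectif}.
Gauthier-Villars, Paris.}

\entry{Zhang, Y., Glancy, S. and Knill, E. (2011). Asymptotically optimal data
analysis for rejecting local realism. {\it Phys.\ Rev.\ A \bf 84}, 062118.
{\tt arXiv:1108.2468}}

\end{document}
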